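# Sampling limits of data-driven control near the critical noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast an unknown continuous-time linear system must be sampled when noisy data are barely good enough for quadratic stabilization by continuous feedback. We consider fixed input-state data of full row rank and a spectral-norm noise bound that lies $\delta$ below its critical value. The largest sampling interval certified by the conditions of Berberich et al. (2021), capped at one, is shown to be of exact order $\delta^\kappa$. The exponent $\kappa$ and a gain attaining this order follow from one Riccati equation in the data. The same order is optimal for static gains against complex time-varying plants, and for arbitrary causal controllers with zero-order hold in the associated $H_\infty$ problem. For almost all sufficiently long data records, $\kappa$ is $1$, $1/2$ or $0$. In the last case the sampling interval stays bounded away from zero and then drops to zero. We also find all exponents that occur for exceptional data.

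## 1. Introduction

Suppose that the plant $\dot x=Ax+Bu$ is driven by the held feedback $u(t)=Kx(t_k)$, $t\in[t_k,t_{k+1})$. The maximum sampling interval (MSI) is the supremum of all $h$ such that every sampling sequence with $t_{k+1}-t_k\le h$ gives a stable loop (Hetel et al., 2017). Berberich et al. (2021) bound the MSI from below when only noisy measurements are available. They combine the parametrization of van Waarde et al. (2022) with the time-delay conditions of Fridman (2010), which gives linear matrix inequalities (LMIs) for each fixed gain. In their example, the certified interval shrinks as the noise grows. It must be zero beyond a critical noise level, where not even continuous feedback can be certified. How it reaches zero determines how much sampling rate is needed to tolerate the last part of the admissible noise.

In this paper, we determine this behavior for all data of full row rank that allow quadratic stabilization at some noise bound above the least-squares residual. There are two obstructions. The feedback gain may have to diverge, or the input may have to follow an oscillation that a held signal cannot reproduce. We compute the order of each obstruction and construct a gain whose certified interval matches the stronger one. Hence the LMIs have the optimal order near the critical level, even in comparison with nonlinear $H_\infty$ controllers that know the sampling period. Our upper bounds concern the LMIs and two enlarged uncertainty classes. For the exact MSI over real constant plants, we obtain the lower bound and, on an open set of data, a discontinuity.

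The closest study of this trade-off is by Römer et al. (2024), who compute sufficient control frequencies for learned models and examine their dependence on the data numerically. Eising and Cortés (2023) study sampling of the experiment rather than of the feedback. Peregudin and Dinh (2026) describe the critical noise level of discrete-time data by a semidefinite program and bound it by a matrix pencil. In model-based $H_\infty$ control, there are exact tests for a given period (Bamieh and Pearson, 1992), solutions with a freely designed hold (Mirkin, 2017), and conditions for convergence to the continuous-time optimum (Oishi, 1997). The two ways in which a Riccati equation degenerates at the $H_\infty$ optimum are also classical (Scherer, 1990; Gahinet, 1994). We know of no earlier result that derives the exact order of the admissible sampling interval from this degeneration.

### Notation

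We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{L_2}$ for the norm of $L_2[0,\infty)$, and $^*$ for the conjugate transpose. Further, $(x;u)$ is a stacked vector, $e_j$ is a unit vector, and $J$ is the nilpotent Jordan block with $Je_j=e_{j-1}$. Imaginary eigenvalues include zero. A maximum or supremum over the empty set is zero. The constants $c,C>0$ may change from line to line. They depend on the data but not on the noise bound.

## 2. Preliminaries

Let $\dot X,X\in\mathbb R^{n\times N}$ and $U\in\mathbb R^{m\times N}$ collect $N$ samples of $\dot x$, $x$ and $u$ from an unknown system $\dot x=Ax+Bu+d$, and put $Z=(X;U)$. As in the example of Berberich et al. (2021), the matrix $D$ of disturbance samples satisfies $DD^\top\preceq\rho I$. The consistent plants form the set

$$\Sigma_\rho=\{\Theta=[A\ \ B]\ :\ \|\dot X-\Theta Z\|^2\le\rho\}.\tag{1}$$

We write $\Sigma_\rho^{\mathbb C}$ if complex $\Theta$ are allowed. The data stay fixed while $\rho$ varies.

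For $Z$ of full row rank, let $\hat\Theta=[\hat A\ \ \hat B]=\dot XZ^\top(ZZ^\top)^{-1}$, $\hat D=\dot X-\hat\Theta Z$ and $\rho_0=\|\hat D\|^2$. For $\rho>\rho_0$, completing the square gives the matrix ellipsoid (compare Bisoffi et al., 2022)

$$\Sigma_\rho=\{\hat\Theta+E\Delta H:\|\Delta\|\le1\},\qquad E=(\rho I-\hat D\hat D^\top)^{1/2},\quad H=(ZZ^\top)^{-1/2},\tag{2}$$

and likewise for $\Sigma^{\mathbb C}_\rho$ with complex $\Delta$. We call $\Sigma_\rho$ *quadratically stabilizable* if there are $K$ and $Q\succ0$ with $(A+BK)Q+Q(A+BK)^\top\prec0$ on all of $\Sigma_\rho$.

**Assumption 1.** The matrix $Z$ has full row rank, and $\Sigma_\rho$ is quadratically stabilizable for some $\rho>\rho_0$.

The supremum $\bar\rho$ of these $\rho$ is the *critical noise level*. It is finite because $\Theta=0$ is consistent for large $\rho$. We put $\delta=\bar\rho-\rho$. For small $\delta>0$, the matrices $E$, $E^{-1}$ and the set $\Sigma_\rho$ are uniformly bounded.

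By (2), a vector $f$ equals $Ax+Bu$ for some consistent plant if and only if

$$s(x,u,f):=\|H(x;u)\|^2-\|E^{-1}(f-\hat Ax-\hat Bu)\|^2\ge0.\tag{3}$$

We compare three versions of the optimal MSI. All sampling sequences satisfy $t_0=0$ and $t_k\to\infty$.

1. $h_{\rm LMI}(\rho)$ is the supremum of all $h$ for which there are $K$, $P_1\succ0$, $R\succ0$, $P_2$, $P_3$ and $\lambda_1,\lambda_2>0$ such that the quadratic forms
$$\begin{aligned}&2x^\top P_1y+2(P_2x+P_3y)^\top(f-y)+hy^\top Ry+\lambda_1s(x,Kx,f),\\&2x^\top P_1y+2(P_2x+P_3y)^\top(f-y)-h^{-1}\tilde x^\top R\tilde x+\lambda_2s(x,K(x-\tilde x),f)\end{aligned}\tag{4}$$
are negative definite in $(x,y,f)$ and $(x,y,f,\tilde x)$, respectively. These are the LMIs of Berberich et al. (2021, Theorem 4), whose matrix $\tilde P_c$ represents $s$.

2. $h_{\mathbb C}(\rho)$ is the supremum of all $h$ for which one real gain $K$ gives exponential stability, uniformly over all sampling intervals in $(0,h]$ and all piecewise continuous plants $\Theta(t)\in\Sigma^{\mathbb C}_\rho$.

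3. $h_\infty(\rho)$ is the supremum of all $h$ such that every period $\tau\in(0,h]$ is *attainable*. This means that, for some maps $\psi_k$, the input $u(t)=\psi_k(x(0),x(\tau),\dots,x(k\tau))$, $t\in[k\tau,(k+1)\tau)$, achieves $\|z\|_{L_2}\le\|w\|_{L_2}$ for all $w\in L_2$ in
$$\dot x=\hat Ax+\hat Bu+Ew,\qquad x(0)=0,\qquad z=H(x;u).\tag{5}$$

The second quantity limits what better Lyapunov functionals can achieve. Suppose that a proof of uniform exponential stability uses a common quadratic functional, and uses the uncertainty only through a nonnegative multiple of (3). Applying it to real and imaginary parts and adding shows that it also covers complex time-varying plants. The third quantity limits what better controllers can achieve under a small-gain criterion.

Under Assumption 1, we will define an exponent $\kappa$ from the data (Section 3) and show that

$$c\,\delta^\kappa\le\min\{1,h(\rho)\}\le C\delta^\kappa\qquad\text{for small }\delta>0\text{ and each }h\in\{h_{\rm LMI},h_{\mathbb C},h_\infty\}.\tag{6}$$

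The upper bound is proved in Section 4 and the lower bound in Section 5. The cap at one matters only if $\kappa=0$.

We use the strict S-lemma (Boyd et al., 1994, Section 2.6.3). Let $q_0,q_1$ be real quadratic forms such that $q_1$ takes a positive value and $q_0(v)<0$ for all $v\ne0$ with $q_1(v)\ge0$. Then $q_0+\lambda q_1$ is negative definite for some $\lambda\ge0$. The following small-gain condition, in the spirit of Mirkin (2007), links the three quantities. It is proved in Appendix A.

**Lemma 2.** *Let $Z$ have full row rank and $\rho>\rho_0$. Suppose that $K$, $P\succ0$, $R\succ0$ and $h>0$ satisfy*

$$2x^\top Pf+hf^\top Rf-h^{-1}\tilde x^\top R\tilde x<0,\qquad f=Ax+BK(x-\tilde x),\tag{7}$$

*for all $(x,\tilde x)\neq0$ and $[A\ \ B]\in\Sigma_\rho$. Then $h_{\rm LMI},h_{\mathbb C},h_\infty\ge h$, each with the gain $K$. Conversely, (4) implies (7) with $h/2$ in place of $h$. In particular, $h_{\rm LMI}\le2\min\{h_{\mathbb C},h_\infty\}$.*

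## 3. Data-driven description of the critical noise level

In this section, we characterize $\bar\rho$ by a Riccati equation and define $\kappa$. For $p,\xi\in\mathbb C^n$ and $\eta\in\mathbb C^m$, let

$$\Phi_\rho(p,\xi,\eta)=\|\dot X^\top p-X^\top\xi-U^\top\eta\|^2-\rho\|p\|^2=\|\phi\|^2-\|Ep\|^2,\tag{8}$$

where $\phi=H^{-1}((\xi;\eta)-\hat\Theta^\top p)$. For $p\ne0$, we have $\Phi_\rho(p,\xi,\eta)\le0$ if and only if $(\xi;\eta)=\Theta^*p$ for some $\Theta\in\Sigma^{\mathbb C}_\rho$. Indeed, one can take $\Delta=Ep\phi^*/\|Ep\|^2$ in (2), and this matrix is real for real vectors.

For real symmetric $Q$, define, with $G=XX^\top$,

$$L(Q)=G^{-1}(X\dot X^\top+Q),\quad Y(Q)=U(X^\top L(Q)-\dot X^\top),\quad M(Q)=\dot X\dot X^\top-L(Q)^\top GL(Q).$$

Expanding (8) and using $Z(X^\top L(Q)-\dot X^\top)=(Q;Y(Q))$ gives

$$\Phi_\rho=2\operatorname{Re}\big(\xi^*Qp+\eta^*Y(Q)p\big)+\|X^\top(\xi-L(Q)p)+U^\top\eta\|^2+p^*(M(Q)-\rho I)p.\tag{9}$$

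For symmetric $W$, we also have

$$M(Q-W)=M(Q)+WL(Q)+L(Q)^\top W-WG^{-1}W.\tag{10}$$

The next statement is a data-based form of the classical description of the $H_\infty$ optimum.

**Proposition 3.** *Let $Z$ have full row rank and $\rho_1>\rho_0$. Assumption 1 holds with $\bar\rho=\rho_1$ if and only if there is $\bar Q\succeq0$ such that*

1. *$M(\bar Q)=\rho_1I$, and all eigenvalues of $L(\bar Q)$ have nonnegative real part;*
2. *$\bar Q$ is singular or $L(\bar Q)$ has an imaginary eigenvalue.*

*The matrix $\bar Q$ is unique.*

**Proof.** We first show that, for $\rho>\rho_0$, quadratic stabilizability is equivalent to

$$M(Q)\succ\rho I\quad\text{for some }Q\succ0.\tag{11}$$

Given (11), evaluate (9) at $(\xi;\eta)=\Theta^\top p$. This shows that $K=Y(Q)Q^{-1}$ is quadratically stabilizing. Conversely, a quadratically stabilizing pair $(K,Q)$ satisfies $2(\xi+K^\top\eta)^\top Qp<0$ at all nonzero real points with $\Phi_\rho\le0$. By the S-lemma, $2(\xi+K^\top\eta)^\top Qp-\lambda\Phi_\rho$ is negative definite for some $\lambda\ge0$. Setting $p=0$ shows $\lambda>0$, so we can rescale $Q$ to get $\lambda=1$. The choice $\xi=L(Q)p$, $\eta=0$ then gives (11).

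Since $G^{-1}\succ0$, the following standard fact applies (Willems, 1971; Lancaster and Rodman, 1995, Chapters 7–9). If $M(Q')\succeq\rho_1I$ has a symmetric solution, then exactly one symmetric $\bar Q$ has property 1, and $\bar Q\succeq Q'$ for every such $Q'$.

Let $\bar\rho=\rho_1$. Solutions of (11) are bounded because $M(Q)\succeq0$. Letting $\rho\uparrow\bar\rho$, we find $Q'\succeq0$ with $M(Q')\succeq\bar\rho I$, and hence $\bar Q\succeq0$ with property 1. If property 2 failed, we could solve $WL(\bar Q)+L(\bar Q)^\top W=I$. By (10), $\bar Q-\nu W$ with small $\nu>0$ would then satisfy (11) for some $\rho>\bar\rho$, a contradiction.

Conversely, let $\bar Q\succeq0$ have both properties. For each $\rho<\rho_1$, the matrix $\bar Q+\nu I$ satisfies (11) for small $\nu>0$. Suppose that some $Q'$ satisfied (11) at $\rho_1$. Then $W=\bar Q-Q'\succeq0$, so $\bar Q\succ0$. Moreover, (10) would give $WL(\bar Q)+L(\bar Q)^\top W\succ0$, which excludes imaginary eigenvalues. This contradicts property 2. ∎

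From now on, Assumption 1 holds, and we write $L=L(\bar Q)$ and $Y=Y(\bar Q)$. Identity (9) becomes

$$\Phi_\rho(p,\xi,\eta)=2\operatorname{Re}(\xi^*\bar Qp+\eta^*Yp)+\|X^\top v+U^\top\eta\|^2+\delta\|p\|^2,\qquad v:=\xi-Lp.\tag{12}$$

Fix a complex Jordan basis of $L$, with $Lg_{b,j}=\mu_bg_{b,j}+g_{b,j-1}$ for $j=1,\dots,r_b$ and $g_{b,0}=0$. Denote the coordinates of $p$ by $p_{b,j}$. We call the block $b$ *critical* if $\operatorname{Re}\mu_b=0$. Put $a_{b,j}=1-\frac{2j-1}{2r_b}$ for critical blocks and $a_{b,j}=1$ otherwise. The exponent is $\kappa=\max\{\kappa_1,\kappa_2\}$, where

$$\begin{aligned}\kappa_1&=\max_{0\ne p\in\mathbb C^n,\ \bar Qp=0}\ \min\{a_{b,j}:p_{b,j}\ne0\},\\ \kappa_2&=\max\Big\{\frac{r_b-j+1}{2r_b}:\ b\text{ critical},\ YLg_{b,j}\ne0\Big\}.\end{aligned}\tag{13}$$

The number $\kappa_1$ will measure the required gain, and $\kappa_2$ the effect of the hold. It follows from (6) that $\kappa$ does not depend on the basis.

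Both bounds use a scaling familiar from low-gain feedback (Lin, 1999). For $0<\delta\le1$ and a critical block, let $\epsilon_b=\delta^{1/(2r_b)}$, and define $\pi_b=T_bp$ by $\pi_{b,j}=\epsilon_b^{r_b-j+1}p_{b,j}$. Then

$$T_b\xi=\mu_b\pi_b+\epsilon_b(J\pi_b+\tilde v_b),\qquad\tilde v_{b,j}=\epsilon_b^{r_b-j}v_{b,j},\tag{14}$$

$$|\pi_{b,j}|^2=\delta^{(r_b-j+1)/r_b}|p_{b,j}|^2,\qquad\epsilon_b^{-1}|\pi_{b,j}|^2=\delta^{a_{b,j}}|p_{b,j}|^2.\tag{15}$$

In particular, $\delta|p_{b,j}|^2\le|\pi_{b,j}|^2$, with equality for $j=1$. We collect the noncritical coordinates in $p_\circ=T_\circ p$. Then $T_\circ L=L_\circ T_\circ$, where $-L_\circ$ is Hurwitz.

## 4. Upper bounds on the sampling interval

In this section, we show that each of $\kappa_1$ and $\kappa_2$ restricts the sampling interval. We test the closed loop with trajectories of the adjoint system.

**Lemma 4.** *Let $\rho>\rho_0$. Let $p,\eta$ be real functions, with $p$ locally absolutely continuous and $p,\dot p,\eta\in L_2$. If an input $u$ achieves $\|z\|_{L_2}\le\|w\|_{L_2}$ in (5) for $w=Ep$, then*

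$$\int_0^\infty\Phi_\rho(p,-\dot p,\eta)\,dt\ \ge\ 2\int_0^\infty\eta^\top u\,dt.$$

**Proof.** With $\phi$ as in (8) and $\xi=-\dot p$, we have $\phi^\top z=\eta^\top u-\frac{d}{dt}(p^\top x)+\|w\|^2$. The function $p^\top x$ and its derivative are integrable, and $x(0)=0$, so the derivative integrates to zero. Hence

$$2\int_0^\infty\eta^\top u\,dt\le\|\phi\|_{L_2}^2+\|z\|_{L_2}^2-2\|w\|_{L_2}^2\le\|\phi\|_{L_2}^2-\|Ep\|_{L_2}^2.\qquad∎$$

The value of $\Phi_\rho$ at a complex point is the sum of its values at the real and imaginary parts. We can therefore also use complex test functions, by applying the lemma twice.

**Theorem 5.** *Let Assumption 1 hold and $h\in\{h_{\rm LMI},h_{\mathbb C},h_\infty\}$. Then $h(\rho)=0$ for $\rho>\bar\rho$, and $\min\{1,h(\rho)\}\le C\delta^\kappa$ for all small $\delta>0$.*

**Proof.** By Lemma 2, it suffices to treat $h_{\mathbb C}$ and $h_\infty$. Suppose that $K$ is admissible in the definition of $h_{\mathbb C}$. Letting the period tend to zero shows that $A+BK$ is Hurwitz on all of $\Sigma^{\mathbb C}_\rho$. The complex stability radius is the reciprocal of the $H_\infty$ norm (Hinrichsen and Pritchard, 1986). Thus the *continuous* feedback $u=Kx$ achieves $\|z\|_{L_2}\le\|w\|_{L_2}$ in (5), and Lemma 4 applies to it.

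*Step 1: $\rho>\bar\rho$.* Here $\delta<0$. If $h_{\mathbb C}$ or $h_\infty$ were positive, Lemma 4 with $\eta=0$ and (12) would give

$$0\le p(0)^*\bar Qp(0)+\int_0^\infty\big(\|X^\top(\dot p+Lp)\|^2+\delta\|p\|^2\big)dt$$

for all test functions. If $Lg=i\omega g$ with $\omega\in\mathbb R$ and $g\neq0$, then $p=e^{-(i\omega+\nu)t}g$ violates this inequality for small $\nu>0$. Otherwise, Proposition 3 provides $p_0\ne0$ in $\ker\bar Q$, and $p=e^{-Lt}p_0$ violates it.

*Step 2: the bound $C\delta^{\kappa_1}$.* Let $\delta>0$ be small. We may assume $\kappa_1>0$. Choose $p_0\in\ker\bar Q$ attaining the first maximum in (13), with $\operatorname{Re}p_0\ne0$. For each critical block, choose $\ell_b$ such that $-(J+e_{r_b}\ell_b^\top)$ is Hurwitz. Define a trajectory starting at $p_0$ by

$$\dot p_\circ=-L_\circ p_\circ,\qquad\dot\pi_b=-\mu_b\pi_b-\epsilon_b(J+e_{r_b}\ell_b^\top)\pi_b.$$

By (14), the only nonzero coordinates of $v=-\dot p-Lp$ are $v_{b,r_b}=\ell_b^\top\pi_b$. By (15),

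$$\|\pi_b\|_{L_2}^2\le C\epsilon_b^{-1}\|\pi_b(0)\|^2\le C\delta^{\kappa_1}.$$

Since $\kappa_1\le1$, it follows that $\|v\|_{L_2}^2+\delta\|p\|_{L_2}^2\le C\delta^{\kappa_1}$. Let $q$ be the real part of this trajectory. As $\bar Qq(0)=0$, identity (12) gives $\int_0^\infty\Phi_\rho(q,-\dot q,0)\,dt\le C\delta^{\kappa_1}$.

For $0<\tau\le1$, apply Lemma 4 to

$$p(t)=e^{\hat A^\top(\tau-t)}q(0),\ \ \eta=\hat B^\top p\quad(t<\tau),\qquad\quad p(t)=q(t-\tau),\ \ \eta=0\quad(t\ge\tau).$$

On $[0,\tau)$, (8) gives $\Phi_\rho=-\|Ep\|^2\le-c$. Therefore

$$c\tau\le C\delta^{\kappa_1}+C\int_0^\tau\|u\|\,dt.\tag{16}$$

Suppose that the period $\tau$ is attainable. The first input value $\psi_0(0)$ is zero, because $w=0$ must produce $z=0$. The integral in (16) vanishes, and we obtain $\min\{1,h_\infty\}\le C\delta^{\kappa_1}$.

Now let $K$ be admissible for some $h\le1$ in the definition of $h_{\mathbb C}$. Use (16) with $u=Kx$ and $\tau=\nu/(1+\|K\|)$, where $\nu\le1$. On $[0,\tau]$ we have $\|x(t)\|\le Ct$, so the integral is at most $C\nu\tau$. Fixing a small $\nu$ gives

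$$(1+\|K\|)^{-1}\le C\delta^{\kappa_1}.\tag{17}$$

To bound $K$ from above, consider periodic sampling with $\tau=\min\{h,\tau_0\}$. Here $\tau_0$ is a constant so small that $\Gamma=\int_0^\tau e^{\hat At}dt$ satisfies $\|\Gamma^{-1}\|\le2/\tau$. All plants $[\hat A\ \ \hat B+B']$ with $\|B'\|\le c$ are consistent. Their transition matrices $e^{\hat A\tau}+\Gamma(\hat B+B')K$ are Schur, so their traces have modulus at most $n$. Hence $|\operatorname{tr}(B'K\Gamma)|\le2n$. Maximizing over $B'$ gives $\|K\Gamma\|\le C$, and thus $h(1+\|K\|)\le C$. With (17), this yields $h\le C\delta^{\kappa_1}$.

*Step 3: the bound $C\delta^{\kappa_2}$.* We may assume $\kappa_2>0$. Choose $(b,j)$ attaining the second maximum in (13), and drop the index $b$. Then $YLg_l=0$ for $l<j$. Set

$$i\omega=\mu+i\epsilon,\qquad p_0=\sum_{l=1}^r(i\epsilon)^{l-1}g_l .$$

We have $i\omega p_0-Lp_0=(i\epsilon)^rg_r$, and hence $i\omega Yp_0=(i\epsilon)^{j-1}YLg_j+O(\epsilon^j)$. For small $\delta$, this and (12) give

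$$|\omega|\,\|Yp_0\|\ge c\,\delta^{1/2-\kappa_2},\qquad\Phi_\rho(p_0,i\omega p_0,\eta)\le C_1(\delta+\|\eta\|^2)+2\operatorname{Re}(\eta^*Yp_0)$$

with a fixed constant $C_1$. Let $\tau=C_2\delta^{\kappa_2}$ and $\varphi=\omega\tau/4$, and define

$$\eta_1=-ie^{-i\varphi}\,\frac{\sin\varphi}{C_1}\,Yp_0,\qquad\eta_2=ie^{i\varphi}\,\frac{\sin\varphi}{C_1}\,Yp_0 .$$

Fix a large $C_2$, and then take $\delta$ small enough that $|\varphi|\le\pi/2$. For $l=1,2$, we obtain

$$\Phi_\rho(p_0,i\omega p_0,\eta_l)\le C_1\delta-C_1^{-1}\sin^2\!\varphi\,\|Yp_0\|^2\le-\delta.\tag{18}$$

Put $p(t)=e^{-i\omega t}p_0$. Let $\eta(t)=e^{-i\omega t}\eta_1$ on the first half of each interval $[k\tau,(k+1)\tau)$, and $\eta(t)=e^{-i\omega t}\eta_2$ on the second half. The integral of $\eta$ over such an interval is a multiple of $e^{i\varphi}\eta_1+e^{-i\varphi}\eta_2$, which is zero.

By (18), there are $\Theta_1,\Theta_2\in\Sigma_\rho^{\mathbb C}$ with $\Theta_l^*p_0=(i\omega p_0;\eta_l)$. The plant that alternates between them satisfies $\frac d{dt}(p^*x)=\eta^*u$. Hence $|p_0^*x(k\tau)|$ is constant for every held input, and $h_{\mathbb C}\le\tau$.

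Finally, use $(p,\eta)$ up to time $k\tau$, and continue with $p(t)=e^{-(t-k\tau)}p(k\tau)$ and $\eta=0$. If $\tau$ were attainable, Lemma 4 and (18) would give $0\le-k\tau\delta+C$ for all $k$, which is false. Thus $h_\infty\le\tau$. Steps 2 and 3 together prove the claim. ∎

The two obstructions have different causes. In Step 2, a disturbance acts during one interval before the controller can respond. In Step 3, a switching plant has an undamped mode that no held input can influence at the sampling instants. Knowing this plant would not help the controller.

## 5. Controller design attaining the upper bounds

We now construct a gain that matches Theorem 5. For each critical block, choose $k_b$ such that $J_b=J-k_be_1^\top$ is Hurwitz. Let $\Omega_b\succ0$ and $\Omega_\circ\succ0$ solve

$$\Omega_bJ_b+J_b^\top\Omega_b=-2I,\qquad\Omega_\circ L_\circ+L_\circ^*\Omega_\circ=2I.$$

Define the real symmetric matrices

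$$V_1=\delta I+\operatorname{Re}\sum_{b\text{ critical}}\epsilon_b^{-1}T_b^*\Omega_bT_b,\qquad V_2=\operatorname{Re}(T_\circ^*\Omega_\circ T_\circ),$$

with $V_2=0$ if all blocks are critical. For a parameter $\theta\in(0,1]$, put

$$Q=\bar Q+\theta V_1-\theta^2\delta^{2\kappa}V_2,\qquad K=YQ^{-1}.\tag{19}$$

**Theorem 6.** *Under Assumption 1, there are $\theta,c>0$ such that, for all small $\delta>0$, the matrix $Q$ is positive definite and the gain (19) satisfies (7) with $h=c\delta^\kappa$, $P=Q^{-1}$ and some $R\succ0$. Consequently, (6) holds.*

**Proof.** All vectors $p,\xi,\eta$ in this proof are real.

*Step 1: bounds on $Q$.* By (15), $V_1$ is bounded and $p^\top V_1p\ge c\sum_{b,j}\delta^{a_{b,j}}|p_{b,j}|^2$. By the definition of $\kappa_1$, the form

$$p^\top\bar Qp+\sum_{a_{b,j}\le\kappa_1}|p_{b,j}|^2$$

is positive definite. Hence $\bar Q+\theta V_1\succeq c\theta\delta^{\kappa_1}I$, with $c$ independent of $\theta$. Since $\delta^{2\kappa}\le\delta^{\kappa_1}$, every sufficiently small fixed $\theta$ gives

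$$c\delta^{\kappa}I\preceq Q\preceq CI,\qquad\|K\|\le C\delta^{-\kappa}.\tag{20}$$

*Step 2: the stability margin.* We use (14), $\operatorname{Re}\mu_b=0$, $|\pi_{b,1}|^2\le C\delta\|p\|^2$ and $\|\tilde v_b\|\le C\|v\|$. The Lyapunov equations and Young's inequality give

$$2\xi^\top V_1p\le-\sum_b\|\pi_b\|^2+C(\delta\|p\|^2+\|v\|^2),\qquad2\xi^\top V_2p\ge\|p_\circ\|^2-C\|v\|^2 .$$

Since $Z$ has full row rank, $\|X^\top v+U^\top\eta\|^2\ge c(\|v\|^2+\|\eta\|^2)$. We insert these estimates into (12) and fix $\theta$ small enough to obtain

$$\Phi_\rho-2(\xi^\top Qp+\eta^\top Yp)\ge c\Big(\|v\|^2+\|\eta\|^2+\delta\|p\|^2+\sum_b\|\pi_b\|^2+\delta^{2\kappa}\|p_\circ\|^2\Big).$$

Now $Y\xi=Yv+\sum_{b,j}p_{b,j}YLg_{b,j}$. By (15) and $\kappa\ge\kappa_2$, the right-hand side above is therefore at least $c\delta^{2\kappa}\|Y\xi\|^2$.

For a consistent plant, put $F=A+BK$ and $S=-(FQ+QF^\top)$. Choosing $\xi=A^\top p$ and $\eta=B^\top p$, so that $\Phi_\rho\le0$, we get

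$$p^\top Sp\ge c\big(\|B^\top p\|^2+\delta^{2\kappa}\|YA^\top p\|^2+\delta\|p\|^2\big).\tag{21}$$

Moreover, $FQ=AQ+BY$ is bounded, so $\|Sp\|^2\le Cp^\top Sp$.

*Step 3: the sampling error.* Let $x=Qp$ and $f=Fx-BK\tilde x$. From $FQ=-QF^\top-S$, we obtain

$$KFx=-YA^\top p-YK^\top B^\top p-KSp .$$

By (20) and (21), this implies

$$\|Kf\|^2\le C\delta^{-2\kappa}\big(p^\top Sp+\|K\tilde x\|^2\big).$$

By (21) again, there is a constant $\beta>0$ with

$$2x^\top Pf=-p^\top Sp-2p^\top BK\tilde x\le-\tfrac12p^\top Sp+\beta\|K\tilde x\|^2 .$$

Take $h=c\delta^\kappa$ with small $c$, and $R=2\beta hK^\top K+\nu I$. The left-hand side of (7) is then at most

$$-\tfrac14p^\top Sp-\tfrac\beta2\|K\tilde x\|^2+\nu h\|f\|^2-\nu h^{-1}\|\tilde x\|^2 .$$

For fixed $\delta$, (21) bounds $\|f\|^2$ by a multiple of $p^\top Sp+\|K\tilde x\|^2$, uniformly on $\Sigma_\rho$. Thus (7) holds for small $\nu>0$. Lemma 2 and Theorem 5 now give (6). ∎

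Berberich et al. (2021) search for a gain by alternating between two sets of LMIs, since (4) is not jointly convex. Theorem 6 shows that, near $\bar\rho$, the explicit gain (19) attains the capped global optimum of that search up to a factor depending only on the data.

## 6. Possible values of the exponent

It remains to determine which values of $\kappa$ are produced by data.

**Theorem 7.** *Consider data that satisfy Assumption 1.*

*(i) Let $N\ge2n+m$. Outside the zero set of a nonzero polynomial in the data, one of the following cases holds.*

| case | $\bar Q$ | imaginary eigenvalues of $L$ | $\kappa$ |
|---|---|---|---|
| (a) | singular | none | $1$ |
| (b) | positive definite | one simple pair $\pm i\omega\ne0$, with eigenvectors not in $\ker Y$ | $1/2$ |
| (c) | positive definite | only a simple zero | $0$ |

*For $n\ge2$, each case holds on a nonempty open set of data.*

*(ii) Over all dimensions, the values of $\kappa$ are exactly the rational numbers in $[0,1/2]$, the rational numbers in $(1/2,1)$ whose reduced denominator is even, and $1$.*

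**Proof.** The values in the table follow from (13). Genericity and openness are proved in Appendix B. It is also immediate from (13) that no values other than those in (ii) occur. We now construct data for all cases and values.

Let $Q\succeq0$, and let $L$ have its spectrum in the closed right half-plane. Suppose that $Q$ is singular or $L$ has an imaginary eigenvalue, and that $Y$ satisfies

$$W:=Q^2+Y^\top Y-QL-L^\top Q\succ0 .$$

With $\rho_1=\|W\|$, take

$$X=[I\ \ 0\ \ 0],\qquad U=[0\ \ I\ \ 0],\qquad\dot X=\big[\,L^\top-Q\quad -Y^\top\quad(\rho_1I-W)^{1/2}\big],$$

padded with zero columns if needed. Then $L(Q)=L$, $Y(Q)=Y$, $M(Q)=\rho_1I$ and $\rho_0<\rho_1$. Proposition 3 gives $\bar Q=Q$.

For $Q=3I$, the condition on $W$ holds for every $Y$ whenever $\|L\|\le1$. This realizes cases (b) and (c). With $L=J$ of size $r$ and $Y=e_{j-1}^\top$, $2\le j\le r$, it also realizes $\kappa=(r-j+1)/(2r)$, and thus every rational number in $(0,1/2)$.

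The choice $L=J$, $Q=I-e_je_j^\top$, $Y=2I$ gives $\kappa_1=1-(2j-1)/(2r)$. Since $\kappa_2\le1/2$, this realizes all stated values in $(1/2,1)$.

Finally, case (a) is realized by $L=I$, $Q=3(I-e_1e_1^\top)$ and $Y=e_1e_1^\top\in\mathbb R^{m\times n}$. ∎

For example, the exponents $1/3$ and $3/4$ occur, but $2/3$ does not. The three generic cases can also be recognized without a Jordan form. By (12),

$$\|(\dot X-i\omega X)^\top p\|^2=\bar\rho\|p\|^2+\|X^\top(i\omega I-L)p\|^2 .$$

Thus the curve $\omega\mapsto\sigma_{\min}(\dot X-i\omega X)^2$ stays above $\bar\rho$ in case (a). It touches $\bar\rho$ at a nonzero frequency in case (b), and at zero in case (c).

**Remark 8.** Let $h_{\mathbb R}(\rho)$ be the exact MSI over the real constant plants in $\Sigma_\rho$, optimized over $K$. Theorem 6 gives $h_{\mathbb R}\ge c\delta^\kappa$ for small $\delta>0$. We do not claim a matching upper bound in general, because such plants may be stabilizable without a common quadratic Lyapunov function. In case (c), however, the discontinuity carries over. For a real $p\ne0$ with $Lp=0$, (12) gives $\Phi_{\bar\rho}(p,0,0)=0$. Hence some plant in $\Sigma_{\bar\rho}$ satisfies $p^\top[A\ \ B]=0$ and is not stabilizable. Therefore $h_{\mathbb R}\ge c$ for $\rho_0<\rho<\bar\rho$, while $h_{\mathbb R}=0$ for $\rho\ge\bar\rho$.

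## 7. Example

We show that one plant can exhibit all three generic exponents, depending on the experiment. We use the plant considered by Berberich et al. (2021),

$$A=\begin{bmatrix}0&1\\0&-0.1\end{bmatrix},\qquad B=\begin{bmatrix}0\\0.1\end{bmatrix}.$$

We take three records with $\dot X=[A\ \ B]Z$, so that $\rho_0=0$:

$$Z_a=I_3,\qquad Z_b=\begin{bmatrix}2&-1&1\\-1&1&-1\\-11&-9&-1\end{bmatrix},\qquad Z_c=\begin{bmatrix}-2&1&0\\1&0&0\\1&-10&10\end{bmatrix}.$$

The entries below can be checked by substitution into Proposition 3, with $q=(1;-\sqrt2/10)$.

| data | $\bar\rho$ | $\bar Q$ | $L$ | $\kappa$ |
|---|---|---|---|---|
| $Z_a$ | $1/102$ | $\frac{1+\sqrt2}{10.2}\,qq^\top$ | $A^\top+\bar Q$ | $1$ |
| $Z_b$ | $1$ | $\begin{bmatrix}2&-1\\-1&1\end{bmatrix}$ | $\begin{bmatrix}1&-1\\2&-1\end{bmatrix}$ | $1/2$ |
| $Z_c$ | $1$ | $\begin{bmatrix}2&-1\\-1&1\end{bmatrix}$ | $\operatorname{diag}(0,1)$ | $0$ |

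For $Z_a$, the matrix $L$ has trace $\sqrt2/10$ and determinant $1/102$, so it has no imaginary eigenvalue. For $Z_b$, its eigenvalues are $\pm i$, and $Y=-[11\ \ 9]$.

The last two records tolerate the same noise under continuous feedback. As $\rho\uparrow1$, however, the sampling rate needed for a certificate grows like $(1-\rho)^{-1/2}$ for $Z_b$ and stays bounded for $Z_c$. Noise tolerance alone therefore does not measure the value of an experiment for sampled-data design.

## Appendix A: Proof of Lemma 2

Assume (7). By (3) and the S-lemma, there is $\lambda\ge0$ such that

$$\Psi(x,\tilde x,f)=2x^\top Pf+hf^\top Rf-h^{-1}\tilde x^\top R\tilde x+\lambda s(x,K(x-\tilde x),f)$$

is negative definite. Setting $x=\tilde x=0$ shows $\lambda>0$. With $P_1=P_2=P$, $P_3=hR$ and $\lambda_1=\lambda_2=\lambda$, the two forms in (4) become

$$\Psi(x,0,f)-h(y-f)^\top R(y-f),\qquad\Psi(x,\tilde x,f)-h(y-f)^\top R(y-f)-hy^\top Ry .$$

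Both are negative definite, so $h_{\rm LMI}\ge h$.

The Hermitian extension of $\Psi$ is at most $-2\nu(\|x\|^2+\|\tilde x\|^2)\le-\nu\|x-\tilde x\|^2$ for some $\nu>0$. Along a sampled-data trajectory, set $f=\dot x$ and $\tilde x=x-x(t_k)$. For $t\in[t_k,t_{k+1}]$, the Cauchy–Schwarz inequality gives $\int_{t_k}^t\tilde x^*R\tilde x\le h^2\int_{t_k}^tf^*Rf$. With $V=x^*Px$, integration yields

$$V(t)-V(t_k)+\lambda\int_{t_k}^ts(x,u,\dot x)\le-\nu(t-t_k)\|x(t_k)\|^2 .$$

For plants $\Theta(t)\in\Sigma_\rho^{\mathbb C}$ we have $s\ge0$, so $V(t)\le e^{-\nu(t-t_k)/\|P\|}V(t_k)$. This gives $h_{\mathbb C}\ge h$. For (5) we have $s=\|z\|^2-\|w\|^2$, and summation over the intervals gives $h_\infty\ge h$.

Conversely, assume (4). Fix a consistent plant and $(x,\tilde x)\ne0$, and let $F=A+BK$ and $y=Fx-BK\tilde x$. Evaluate the first form at $(x,y,Fx)$ and the second at $(x,y,Fx-2BK\tilde x,2\tilde x)$. Both values of $s$ are nonnegative, and the terms with $P_2,P_3$ cancel in the average. Therefore

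$$2x^\top P_1y+\tfrac h2y^\top Ry-\tfrac2h\tilde x^\top R\tilde x<0,$$

which is (7) for $h/2$. ∎

## Appendix B: Genericity and openness in Theorem 7

The Gram matrix of $(\dot X;Z)$ lies in a space of dimension $d=(2n+m)(2n+m+1)/2$. It is a polynomial function of the tuple $(\bar\rho,ZZ^\top,\bar Q,L,Y)$, because

$$X\dot X^\top=GL-\bar Q,\qquad U\dot X^\top=UX^\top L-Y,\qquad\dot X\dot X^\top=\bar\rho I+L^\top GL .$$

These tuples lie in a space of dimension $d+1$. If none of (a)–(c) holds, then Proposition 3 leaves three possibilities:

1. $\bar Q$ is singular and $L$ has an imaginary eigenvalue.
2. The characteristic polynomial of $L$, in the variable $\zeta$, is divisible by $\zeta^2$, by $\zeta(\zeta^2+\omega_1^2)$ or by $(\zeta^2+\omega_1^2)(\zeta^2+\omega_2^2)$ for some real $\omega_1,\omega_2$.
3. $L$ has a simple nonreal eigenvalue whose eigenvector lies in $\ker Y$.

Each describes a semialgebraic set of tuples of codimension at least two. The first imposes one condition on each of two independent matrices. The second has codimension at least two among monic polynomials, and the matrices with a given characteristic polynomial form finitely many similarity classes of dimension at most $n^2-n$. The third imposes $2m$ real linear conditions on $Y$.

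The exceptional Gram matrices therefore lie in a semialgebraic set of dimension at most $d-1$, and so in the zero set of a nonzero polynomial. For $N\ge2n+m$, every positive definite matrix is a Gram matrix. Hence this polynomial is also nonzero as a function of the data.

For openness, we show that $(\bar\rho,\bar Q)$ depends continuously on the data. Consider a sequence of data converging to data that satisfy Assumption 1. Condition (11) is strict, so the assumption eventually holds along the sequence, and the critical levels stay above a fixed number larger than the limiting $\rho_0$. The pairs $(\bar\rho,\bar Q)$ are bounded, since $\bar\rho I+L^\top GL=\dot X\dot X^\top$. Every limit point satisfies the conditions of Proposition 3, because these are closed. By uniqueness, it is the pair belonging to the limiting data. Thus $\bar Q$, $L$ and $Y$ are continuous.

In case (a), nearby matrices $L$ have no imaginary eigenvalue, so $\bar Q$ stays singular by Proposition 3. In cases (b) and (c), $\bar Q$ stays positive definite, so $L$ must keep an imaginary eigenvalue. This can only be the continuation of the simple pair or of the simple zero. A simple real eigenvalue stays real, and the condition on $Y$ in (b) persists. All three cases are therefore open. ∎
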